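# Coded Caching with Distinct Cache Capacities: A Continued Fraction Gives the Optimal Rate of File-Wise Placement to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves $K\le N$ users with arbitrary cache capacities $M_1\le\dots\le M_K<N$. Placement is *file-wise*: each file is cached separately, by any code. Delivery is unrestricted. We define an effective number of users $\kappa$ by a continued fraction in the capacities, and prove that the worst-case delivery rate is at least $\kappa(1-M_1/N)/(1+t)$, where $t=\kappa M_1/N$. This is the Maddah-Ali–Niesen formula for $\kappa$ users that all have the smallest cache. A new scheme with uncoded placement attains it exactly on an infinite family of unequal capacities. For all capacities with $M_1/N$ bounded away from one, the formula is attained within a factor $1+O(t^{-3/2})$ as $t\to\infty$, uniformly in $K$. This determines the first two terms of the optimal rate. For every $K$, we also find the exact rate on $K-1$ full-dimensional polytopes of capacities. As $N\to\infty$, the lower bound extends to arbitrary placement when the broadcast depends only on the requested files, and to all schemes in an explicit large-cache regime.

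## I. Introduction

Coded caching fills the users' memories before their demands are known, so that one coded broadcast can later serve several demands at once. When each of $K$ users stores a fraction $q$ of the library and $Kq$ is an integer, Maddah-Ali and Niesen [1] achieve the rate
$$\frac{K(1-q)}{1+Kq}. \tag{1}$$
This is optimal under uncoded placement when $N\ge K$ [3], [4]. For large libraries and large caches it is optimal among all schemes [5].

Devices seldom have equal memories. Wang et al. [6] adapted the decentralized scheme of [2] to distinct capacities, and stated a factor-12 gap to the cut-set bound. Mohammadi Amiri, Yang and Gündüz [7] lowered the rate for $N<K$, and noted that a gap to the lower bound remains. To know how much such schemes lose, one needs the counterpart of (1) for distinct capacities.

Centralized schemes have been built by layering [8], by linear programming [9], [11], and for two groups of users [10]. The two-user problem is solved in [12]. The closest work is that of Ibrahim, Zewail and Yener [11], who bound the rate of uncoded placement from both sides by linear programs of exponential size. They obtain it explicitly for $K\le3$, for $\sum_kM_k\le N$, and for $\sum_kM_k\ge(K-1)N$. We know of no general formula between these extremes.

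We show that (1) extends to distinct capacities when $K$ is replaced by a continued fraction $\kappa$. For file-wise placement and $N\ge K$, the results are as follows.

- The formula is a lower bound for all capacities. It is exact at a family of corner points, and tight to second order as $\kappa M_1/N\to\infty$ with $M_1/N$ bounded away from one (Theorem 1).
- On $K-1$ explicit polytopes around the equal-capacity line, the optimal rate is an explicit linear function of the capacities (Theorem 2).
- The decentralized scheme of [6] needs at most $4/3$ of the optimal rate, plus one third of a file (Corollary 1).

Theorem 3 gives conditions under which the lower bound survives coding across files. Some condition is necessary, since such coding helps for finite $N$ [12], [13]. Corollaries 2 and 3 treat $N<K$ and the exponential capacities of [7].

Section II gives the model. Section III presents the scheme and the lower bound, Section IV compares them with earlier results, and Section V concludes.

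*Notations:* $[i:j]=\{i,\dots,j\}$, $x^+=\max\{x,0\}$, and $S^c=[1:K]\setminus S$. Bitwise XOR is written $\oplus$.

## II. System Model

The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. User $U_k$ stores a function $Z_k$ of the files, of at most $M_kF$ bits. It then requests $W_{d_k}$, and the server broadcasts $RF$ bits. A rate $R$ is achievable if all users can decode, for every demand vector, with vanishing error probability as $F\to\infty$. Randomized placement is included, since its randomness can be fixed. We write
$$q_k=M_k/N,\qquad h_k=1-q_k,\qquad 1\ge h_1\ge\dots\ge h_K>0.$$

A placement is *file-wise* if $Z_k=(\phi_{k,1}(W_1),\dots,\phi_{k,N}(W_N))$ for arbitrary, possibly nonlinear, maps $\phi_{k,i}$. This includes uncoded and MDS-precoded placement. Let $R^*$ be the infimum of the rates achievable with file-wise placement and any delivery.

Set $\kappa_K=1$, and define $\kappa_k>1$ for $k<K$ by
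$$h_k\,\frac{\kappa_k-1}{\kappa_k}=h_{k+1}\,\frac{\kappa_{k+1}}{\kappa_{k+1}+1}. \tag{2}$$
The *effective number of users* is $\kappa=\kappa_1$. With $g_k=1/h_{k+1}-1/h_k$, the recursion unfolds to
$$h_1\kappa=h_1+\cfrac{1}{g_1+\cfrac{1}{h_2+\cfrac{1}{g_2+\dots+\cfrac{1}{h_K}}}}\,.$$
We have $1\le\kappa\le K$, and $\kappa=K$ for equal capacities. Define
$$t=\kappa q_1,\qquad R_{\rm cf}=\frac{\kappa(1-q_1)}{1+\kappa q_1}. \tag{3}$$

Both bounds use a variational form of (2). Let $p_k=h_k\kappa_k/(\kappa_k+1)$ and $p_{K+1}=0$. Then
$$p_{k+1}=h_k\frac{\kappa_k-1}{\kappa_k},\qquad p_1=\frac{R_{\rm cf}}{1+R_{\rm cf}}. \tag{4}$$

**Lemma 1.** *For real numbers $y_0=1,y_1,\dots,y_K$,*
$$Q(y):=\sum_{k=1}^K2h_ky_k(y_{k-1}-y_k)\le p_1,$$
*with equality at $y_k^*=\prod_{j\le k}\kappa_j/(\kappa_j+1)$.*

*Proof.* By (4),
$$p_ky_{k-1}^2-p_{k+1}y_k^2-2h_ky_k(y_{k-1}-y_k)=p_k\Big(y_{k-1}-\frac{\kappa_k+1}{\kappa_k}y_k\Big)^2.$$
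Sum over $k$. ∎

## III. Coded Caching with Distinct Capacities

**Example 1.** Let $N\ge K=7$, $q_1=q_2=1/4$ and $q_3=\dots=q_7=2/5$. Then $(\kappa_1,\dots,\kappa_7)=(4,3,5,4,3,2,1)$ and $R_{\rm cf}=3/2$.

Split each file into 20 equal subfiles, labelled by the users that cache them. The labels are the ten sets $\{i,a\}$ with $i\in\{1,2\}$ and $a\in[3:7]$, and the ten triples in $[3:7]$. Choose a bijection $\theta$ that maps each pair in $[3:7]$ to a triple containing it. One exists because the inclusion graph is regular. The delivery has three parts.

- **Part 1:** $W_{d_1,\{2,a\}}\oplus W_{d_2,\{1,a\}}$, for each $a\in[3:7]$.
- **Part 2:** $W_{d_i,\theta(\{a,b\})}\oplus W_{d_a,\{i,b\}}\oplus W_{d_b,\{i,a\}}$, for each $i\in\{1,2\}$ and each pair $\{a,b\}\subset[3:7]$.
- **Part 3:** $\bigoplus_{a\in T}W_{d_a,T\setminus\{a\}}$, for each four-element set $T\subset[3:7]$.

These $5+20+5$ transmissions serve all users at rate $3/2$, which equals $R^*$ by Theorem 1 below. The scheme of [6] needs rate $2.09$. ∎

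### A. Placement Phase

Fix a target rate $R>0$ and integers $Y_1,\dots,Y_K\ge2$ with
$$Y_{k+1}\ge Y_k-1. \tag{5}$$
The subfile sizes come from an urn that is resized before each draw. Start from $z_0=1/(1+R)$, and for $k=1,\dots,K$ do the following.

1. Round $Y_kz_{k-1}$ up or down at random, without bias, to an integer $J_k$. The urn now has $Y_k$ balls, of which $J_k$ are marked.
2. Remove a random ball. Set $x_k=1$ if it is marked, and $x_k=0$ otherwise.
3. Set $z_k=(J_k-x_k)/(Y_k-1)$.

The marked fractions $z_0,J_1/Y_1,z_1,\dots,z_K$ form a martingale in $[0,1]$. If $\mathbb P$ is the law of the trajectory, define the measures
$$a=(1+R)\,z_K\cdot\mathbb P,\qquad b=(1+R)(1-z_K)\cdot\mathbb P.$$
Their total masses are $1$ and $R$. Let $a_S$ and $b_S$ be the masses they give to the event $\{k:x_k=1\}=S$.

Each file is split into subfiles of sizes $a_SF$, and subfile $S$ is cached by the users in $S$. Thus $U_k$ misses the fraction $\hat h_k=\sum_{S\not\ni k}a_S$. The placement fits the caches if $\hat h_k\ge h_k$ for all $k$.

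### B. Delivery Phase

We use the general form of XOR delivery from [11]. A *flow* for $U_j$ is a function $f_j(S,T)\ge0$, supported on pairs with $j\notin S$, $j\in T$ and $T\setminus\{j\}\subset S$, such that
$$\sum_Tf_j(S,T)=a_S\quad(j\notin S),\qquad\sum_Sf_j(S,T)=b_T\quad(j\in T). \tag{6}$$

Suppose that every user has a flow. Cut subfile $S$ of $W_{d_j}$ into pieces of sizes $f_j(S,T)F$. For each $T$ and $j\in T$, join the pieces assigned to $T$ into a string of $b_TF$ bits. The server sends the XOR of these strings over $j\in T$. Each user in $T$ has cached all the other strings, so it recovers its own. The rate is at most $\sum_Tb_T$. The $O(1)$ bits lost in rounding the lengths are sent uncoded.

**Lemma 2.** *Under (5), every user has a flow.*

*Proof.* By the martingale property, the process is a Markov chain under $a$ and under $b/R$ (these are Doob transforms). Under $a$, each transition probability is multiplied by the ratio of the new marked fraction to the old one. Under $b$, the unmarked fractions are used instead. Hence $a$ biases each rounding upward, and $b$ biases it downward. With $J$ of $Y$ balls marked, the probability of drawing a marked ball is
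$$\frac{J-1}{Y-1}\ \text{ under }a,\qquad\frac{J}{Y-1}\ \text{ under }b. \tag{7}$$

Fix $j$ and a history $\omega$ ending with $J_j=J$, and put $Y=Y_j$. Then
$$a(\omega,\,x_j=0)=b(\omega,\,x_j=1)=(1+R)\,\mathbb P(\omega)\,\frac{J(Y-J)}{Y(Y-1)}. \tag{8}$$
Suppose that this mass is positive. We couple the $a$-chain that follows $x_j=0$ with the $b$-chain that follows $x_j=1$, using primes for the latter. We maintain
$$z_k-z_k'\ge1/(Y_k-1),$$
which holds with equality at $k=j$.

Let it hold at $k-1$. By (5), $Y_kz_{k-1}\ge Y_kz'_{k-1}+1$. Unbiased rounding of $u$ can be written as $\lfloor u+\xi\rfloor$ with $\xi$ uniform on $[0,1)$. Using a common $\xi$ and the directions of the two biases, we can couple the roundings so that $J_k\ge J_k'+1$. By (7), we can couple the draws so that $x_k\ge x_k'$, with equality when $J_k=J_k'+1$. In either case $(J_k-x_k)-(J'_k-x'_k)\ge1$, so the inequality holds at $k$.

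The two trajectories agree before step $j$, and $x_k\ge x'_k$ after it. Their sets $S$ and $T$ therefore satisfy $j\notin S$, $j\in T$ and $T\setminus\{j\}\subset S$. Weight the coupling by (8) and sum over $\omega$ to obtain (6). ∎

### C. Delivery Rate Analysis

**Theorem 1.** *Let $N\ge K$. For all capacities, $R^*\ge R_{\rm cf}$. Moreover:*

*(i) If $t$ and all $\kappa_k$ are integers, and $\kappa_k$ divides $\kappa_{k+1}+1$ for all $k<K$, then $R^*=R_{\rm cf}$.*

*(ii) For all capacities with $M_1>0$,*
$$\frac{h_1}{q_1}\Big(1-\frac1{1+t}\Big)\le R^*\le\frac{h_1}{q_1}\Big(1-\frac1{1+t}+\frac{5}{\sqrt{h_1}\;t^{3/2}}\Big), \tag{9}$$
*where the left side equals $R_{\rm cf}$.*

*Both upper bounds are achieved by uncoded placement and XOR delivery, for any $N$.*

Take any integer sequence with $\kappa_K=1$ in which each earlier $\kappa_k\ge2$ divides $\kappa_{k+1}+1$, and any $t\in[0:\kappa_1-1]$. Through (2), these define capacities covered by (i). The sequence $(K,K-1,\dots,1)$ gives the corner points of [1], and every other sequence gives unequal capacities.

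**Theorem 2.** *Let $N\ge K$, $n\in[1:K-1]$, $m=K-n$, and $\sigma_s=\sum_{k\le s}(s+1-k)q_k$. If*
$$n(n-1)(\sigma_K+m)\le K(K-1)\sigma_n,\qquad m(m+1)(\sigma_K-n)\le K(K-1)\sigma_m, \tag{10}$$
*then*
$$R^*=1+\frac{2m}{n+1}-\frac{2\sigma_K}{n(n+1)}. \tag{11}$$

For equal capacities, (10) reads $n-1\le Kq\le n$. So (10) holds for all ordered capacities near any equal-capacity point with $n-1<Kq<n$.

We prove achievability here and the lower bounds in Section III-D. Put
$$P=\frac R{1+R},\qquad\pi_k=(1+R)\,\mathbb E[z_{k-1}(1-z_{k-1})],\qquad\lambda_k=(1+R)\,\mathbb E\Big[\Big(\frac{J_k}{Y_k}-z_{k-1}\Big)^2\Big].$$
Summing (8) gives $\hat h_k$. For one draw, $\mathbb E[(J-x)(Y-1-J+x)\mid J]=J(Y-J)(Y-2)/Y$. Hence
$$\pi_1=P,\qquad\hat h_k=(\pi_k-\lambda_k)\frac{Y_k}{Y_k-1},\qquad\pi_{k+1}=\hat h_k\frac{Y_k-2}{Y_k-1}. \tag{12}$$
In particular $\pi_k\le P$. If $Y_{k+1}=Y_k-1$, no rounding occurs at step $k+1$, and $\hat h_{k+1}=\hat h_k$.

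Rounding a number $u\in[0,Y]$ with fractional part $f$ has variance $f(1-f)\le\min\{1/4,\ u(Y-u)/Y\}$. Thus $\lambda_k$ is at most both $(1+R)/(4Y_k^2)$ and $P/Y_k$, and hence at most their geometric mean:
$$\lambda_k\le\frac{1+R}{4Y_k^2},\qquad\lambda_k\le\frac{\sqrt R}{2Y_k^{3/2}}. \tag{13}$$

*Achievability in Theorem 1(i).* Take $R=R_{\rm cf}$ and $Y_k=\kappa_k+1$. Divisibility gives (5). We have $Y_1z_0=1+t$, and $z_k$ is a multiple of $1/\kappa_k$, so no rounding ever occurs. Comparing (12) with (4) gives $\pi_k=p_k$ and $\hat h_k=h_k$ by induction. ∎

*Achievability in Theorem 1(ii).* We first show that $R$ is achievable whenever
$$P\ge p_1+5\sqrt R\,\kappa^{-3/2}. \tag{14}$$

**Choice of the urn sizes.** Given $Y_1,\dots,Y_{k-1}$, call an integer $Y\ge2$ *admissible* if $Y_k=Y$ gives $\hat h_k\ge h_k$. At $k=1$, the value $\lfloor\kappa\rfloor+1$ is admissible by (12)–(14). At $k>1$, if $Y_{k-1}\ge3$ was admissible, then so is $Y_{k-1}-1$.

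If at some step infinitely many values are admissible, choose a large enough one and decrease it by one at each later step. This completes the construction. Otherwise, let $\bar Y_k$ be the largest admissible value. Set
$$Y_1=\bar Y_1>\kappa,\qquad\varepsilon=\frac{1+R}{4\sqrt{RY_1}}.$$
For $k>1$, if $\bar Y_k\ge(1+\varepsilon)(Y_{k-1}-1)$, set $Y_k=\bar Y_k$ and call the step a *resizing*. If not, set $Y_k=Y_{k-1}-1$.

This rule respects (5), and it can fail only if $Y_s=2$ for some $s<K$. Suppose that this happens, so that $\pi_{s+1}=0$. For $k\le s$ let
$$y_0=1,\qquad w_k=y_{k-1}/Y_k,\qquad y_k=y_{k-1}-w_k.$$
The $w_k$ are nonincreasing and sum to at most one. At each resizing they drop by a factor of at least $1+\varepsilon$. By (12),
$$(\pi_k-\lambda_k)y_{k-1}^2-\pi_{k+1}y_k^2=2\hat h_ky_kw_k.$$
Sum over $k\le s$, and apply Lemma 1 with $y_k=0$ for $k>s$:
$$P-p_1\le\sum_{k\le s}\lambda_ky_{k-1}^2+\sum_{k\le s}2(\hat h_k-h_k)y_kw_k. \tag{15}$$
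We bound both sums in terms of $\Delta=\sqrt R\,w_1^{3/2}$.

**Loss from rounding.** Only the first step and the resizings contribute. By (13), the first sum is at most
$$\frac\Delta2+\frac{1+R}4w_1^2\sum_{i\ge1}(1+\varepsilon)^{-2i}\le\frac\Delta2+\frac{(1+R)w_1^2}{8\varepsilon}=\Delta.$$

**Loss from unused memory.** Write $Y=Y_k$. We have $Y\le\bar Y_k<(1+\varepsilon)Y$, and $\bar Y_k+1$ is not admissible. By (12) and (13),
$$h_k\ge\pi_k\Big(1+\frac{1-\varepsilon}Y\Big)-\frac{\sqrt R}{2Y^{3/2}},\qquad\hat h_k\le\pi_k\Big(1+\frac1{Y-1}\Big).$$
Using $y_k=(Y-1)w_k$, $2P\le\sqrt R$ and $Y\ge2$, we get
$$2(\hat h_k-h_k)y_kw_k\le w_k^2\Big(2\varepsilon P+\frac{2P}{Y}+\sqrt{\frac RY}\Big)\le w_k^2\Big(2\varepsilon P+\Big(1+\frac1{\sqrt2}\Big)\sqrt{\frac RY}\Big).$$
Now $\sum_kw_k^2\le w_1$ and $2\varepsilon Pw_1=\Delta/2$. Also
$$\sum_k\frac{w_k^2}{\sqrt{Y_k}}\le w_1^{3/2}\sum_k\frac{y_{k-1}-y_k}{\sqrt{y_{k-1}}}\le2w_1^{3/2}.$$
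So the second sum in (15) is at most $(5/2+\sqrt2)\Delta$.

Altogether $P-p_1<5\Delta<5\sqrt R\,\kappa^{-3/2}$, contradicting (14). The construction therefore succeeds.

**Conclusion.** Let $R_x$ be the infimum rate of uncoded placement with XOR delivery. Every positive $R<R_x$ violates (14), so
$$\frac{R_x}{1+R_x}-\frac{R_{\rm cf}}{1+R_{\rm cf}}\le5\sqrt{R_x}\,\kappa^{-3/2}.$$
The scheme of [6, Theorem 3] is of this type and achieves
$$R_d=\sum_{i=1}^K\prod_{j\le i}h_j\le\frac{h_1}{q_1}. \tag{16}$$
Thus $R_x$ and $R_{\rm cf}$ are both at most $h_1/q_1$. Multiplying by $(1+R_x)(1+R_{\rm cf})\le q_1^{-2}$ gives the upper bound in (9). ∎

*Achievability in Theorem 2.* Here we give the weights and flows directly. Let $c=\binom{K-2}{n-1}$ and $u_k=q_k/c$, and define
$$G(S)=\sum_{i,j\in S,\ i<j}u_i,\qquad G^+(S)=G(S)+\sum_{i\in S}u_i.$$
For $j\notin S$,
$$G^+(S)-G(S\cup\{j\})=\sum_{k\in S,\ k>j}(u_k-u_j). \tag{17}$$
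Define $\gamma$ and $\gamma'$ by
$$\binom Kn\gamma=-\frac{(n-1)(\sigma_K+m)}m,\qquad\binom K{n-1}\gamma'=n-\sigma_K.$$
All weights are zero except
$$\begin{aligned}a_S&=\gamma+G^+(S)&&(|S|=n),&\qquad b_T&=\gamma+G(T)&&(|T|=n+1),\\a_S&=\gamma'+G(S^c)&&(|S|=n-1),&b_T&=\gamma'+G^+(T^c)&&(|T|=n).\end{aligned}$$
For $j\notin S$, set

- $f_j(S,S\cup\{j\})=b_{S\cup\{j\}}$ if $|S|=n$;
- $f_j(S,S\cup\{j\})=a_S$ if $|S|=n-1$;
- $f_j(S\cup\{k\},S\cup\{j\})=u_k-u_j$ if $|S|=n-1$, $k\notin S$ and $k>j$.

Then (6) follows from (17), applied to $S$ and to $T^c$. The minimum of $G$ over sets of size $s+1$ is $\sigma_s/c$. Conditions (10) say exactly that $\gamma+\sigma_n/c\ge0$ and $\gamma'+\sigma_m/c\ge0$. So all flows, and hence all weights, are nonnegative.

Let $\tau=\sum_kq_k=\sigma_K-\sigma_{K-1}$. Counting the sets that contain a given element or pair gives
$$\sum_{|S|=n}a_S=\tau-n+1,\qquad\sum_{|S|=n-1}a_S=n-\tau,$$
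$$\sum_{|T|=n+1}b_T=\sigma_{K-1}-\frac{(n-1)(\sigma_K+m)}{n+1},\qquad\sum_{|T|=n}b_T=m+1+\tau-\frac{2\sigma_K}n.$$
Thus $\sum a_S=1$, the cached fractions sum to $\tau$, and $\sum b_T$ equals (11).

It remains to check the individual capacities. For $j<k$ let $C=\sum_{S\not\ni j,k}a_S+\sum_{T\ni j,k}b_T$. Split the flow of $U_j$ into the cases $k\notin S$, $k\in T$ and $k\in S\setminus T$. This gives $\hat h_j=C+c(u_k-u_j)$. The same split for $U_k$ gives $\hat h_k=C$. So $\hat h_j-\hat h_k=h_j-h_k$. Since the totals agree, $\hat h_k=h_k$ for all $k$. ∎

### D. Lower Bound

**Theorem 3.** *The optimal rate is at least $R_{\rm cf}$ in each of the following settings. In (b) and (c), the $q_k$ are fixed and the claim is about the lower limit as $N\to\infty$.*

*(a) The placement is file-wise and $N\ge K$.*

*(b) The placement is arbitrary, and each broadcast depends only on the requested files.*

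*(c) The scheme is arbitrary and $y_s^*\ge2p_1$, where $s$ is the number of users with $M_k<M_K$.*

For example, take two users with $q_k=3/5$ and seventeen with $q_k=53/85$. Then $(\kappa_k)=(10,9,17,16,\dots,1)$ and $t=6$. By (c) and Theorem 1(i), the optimal rate over all schemes tends to $4/7$ as $N\to\infty$.

The proof builds on the converse of Yu, Maddah-Ali and Avestimehr for equal caches [5, Theorem 4]. There, a moving window of users requests distinct files while the others request a common file. The new step is to place the users at unequally spaced positions, and to use each cache on the whole gap before its position.

Fix integers $n,m,\nu\ge1$ and $n+m+1=y_0\ge y_1\ge\dots\ge y_K\ge1$. The position of $U_k$ is $e_k=y_0-y_k$, with $e_0=0$. Take disjoint sets of files $A,B_1,\dots,B_m$, where each $B_l$ has $\nu$ files and $A$ contains a file $A_1$.

For $i\in[1:n]$, let $X_i$ consist of $\nu$ broadcasts. In them, $U_k$ requests the files of $B_{e_k-i}$ in turn if $e_k-i\in[1:m]$, and requests $A_1$ otherwise. Define
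$$\eta_{k,l}=\frac{H(B_l\mid Z_k,A,B_{<l})}{\nu F}\quad(l\ge1),\qquad\eta_{k,l}=\frac{H(A_1\mid Z_k)}F\quad(l\le0).$$
We omit the Fano terms, which vanish as $F\to\infty$.

**Lemma 3.** *If every $X_i$ is a function of $(A,B_1,\dots,B_m)$, then*
$$\sum_{k=1}^K(y_{k-1}-y_k)\sum_{l=m+1-y_k}^m\eta_{k,l}\le\binom{n+1}2R+\binom{m+1}2. \tag{18}$$

*Proof.* Add a fictitious user $K+1$ that stores the whole library, with $e_{K+1}=n+m$. Its $\eta$'s are zero. For $r\in[1:n+m]$, let $k(r)$ be the user with $e_{k-1}<r\le e_k$. In units of $\nu F$ bits, put
$$\rho(i,l)=H(X_i,\dots,X_n\mid A,B_{<l}),\qquad\rho_k(i,l)=H(X_i,\dots,X_n\mid Z_k,A,B_{<l}).$$
Both vanish when $i=n+1$ or $l=m+1$.

Consider a cell $(i,l)\in[1:n]\times[1:m]$, and let $k=k(i+l)$. If $l\ge e_k-n$, then $e_k-l\in[i:n]$, and $U_k$ decodes $B_l$ from $X_{e_k-l}$. Hence
$$\rho_k(i,l)-\rho_k(i,l+1)=I(X_i,\dots,X_n;B_l\mid Z_k,A,B_{<l})\ge\eta_{k,l}\mathbf 1\{l\ge e_k-n\}.$$
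Since conditioning reduces entropy, $\rho(i,l)-\rho(i+1,l)\ge\rho_k(i,l)-\rho_k(i+1,l)$. Therefore
$$\rho(i,l)-\rho(i+1,l)\ge\rho_k(i,l+1)-\rho_k(i+1,l)+\eta_{k,l}\mathbf 1\{l\ge e_k-n\}.$$

Sum over all cells. The left side gives $\sum_{r\le m}\rho(1,r)$. On the diagonal $i+l=r$ the user is fixed, and the $\rho_k$ terms telescope to $\rho_k(1,r)\mathbf 1\{r\le m\}-\rho_k(r,1)\mathbf 1\{r\le n\}$. This also holds for the empty diagonal $r=1$. With $k=k(r)$ in each term,
$$\sum_{r=1}^m[\rho(1,r)-\rho_k(1,r)]+\sum_{r=1}^n\rho_k(r,1)\ge\sum_{r=1}^{n+m}\ \sum_{l=\max\{1,e_k-n\}}^{\min\{m,r-1\}}\eta_{k,l}. \tag{19}$$

The broadcasts are functions of $(A,B_1,\dots,B_m)$, so
$$\rho(1,r)-\rho_k(1,r)\le I(B_r,\dots,B_m;Z_k\mid A,B_{<r})=\sum_{l=r}^m(1-\eta_{k,l}). \tag{20}$$
For $i\ge e_k$, user $U_k$ decodes $A_1$ from each broadcast in $X_i$, so $H(X_i\mid Z_k,A)\le R-\eta_{k,0}$. Since $r\le e_k$,
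$$\rho_k(r,1)\le(n+1-r)R-(n+1-e_k)^+\eta_{k,0}. \tag{21}$$

Insert (20) and (21) into (19), and move the $\eta$ terms to the right. The left side becomes $\binom{m+1}2+\binom{n+1}2R$. Each $r$ collects $\eta_{k,l}$ for every $l\in[e_k-n:m]$: from (21) if $l\le0$, from (19) if $1\le l<r$, and from (20) if $l\ge r$. Any other terms are nonnegative. Finally, $e_k-n=m+1-y_k$, and $k(r)=k$ for exactly $y_{k-1}-y_k$ values of $r$. ∎

If $\eta_{k,l}\ge h_k$ for all $k$ and $l$, then (18) gives
$$\sum_kh_ky_k(y_{k-1}-y_k)\le\binom{n+1}2R+\binom{m+1}2. \tag{22}$$
Choose
$$y_k=\lfloor Ly_k^*\rfloor,\qquad m=\lfloor Lp_1\rfloor,\qquad n=L-1-m. \tag{23}$$
Divide (22) by $L^2/2$ and let $L\to\infty$. By Lemma 1, $p_1\le(1-p_1)^2R+p_1^2$, which is $R\ge R_{\rm cf}$.

*Proof of Theorem 3(a).* The choice (23) needs many files, so we first enlarge the library. Call $N$ independent blocks of $F$ bits a *long file*. For each long file, let $U_k$ store $\phi_{k,i}$ of its $i$th block, for all $i$. This uses at most a fraction $q_k$ of its length.

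With any number of long files, at most $K\le N$ are requested. Pad them with dummy long files, known to everyone, to a list of length $N$. For each cyclic shift $j$, form the library whose $i$th file is block $i$ of long file $i+j \pmod N$. Every user holds the cache that the original scheme prescribes for this library, and wants exactly one of its files. The $N$ corresponding broadcasts deliver all requested long files at rate $R$. The error probability grows by a factor of at most $N$, and the dummies can be fixed without increasing it.

The broadcasts now depend only on the requested files. Apply Lemma 3 to $m+1$ long files, with $\nu=1$ and $A=\{A_1\}$. The placement is file-wise, so $\eta_{k,l}\ge h_k$, and (22) follows. ∎

This completes Theorem 1. Taking $n+m=K$ and $y_k=K+1-k$ in (22) gives the lower bound in (11), and completes Theorem 2.

*Proof of Theorem 3(b) and (c).* Order the files uniformly at random. Let $v_k(j)F$ be the average entropy of the $j$th file given $Z_k$ and the earlier files. Then $v_k$ is nonincreasing, $v_k\le1$, and $\sum_jv_k(j)\ge Nh_k$. We take $A,B_1,\dots,B_m$ consecutively in this order, with $A_1$ first, and average (18).

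For (b), take $\nu=1$ and $A=\{A_1\}$. Every averaged $\eta_{k,l}$ is at least $v_k(m+1)\ge h_k-m/N$. So (22) holds as $N\to\infty$.

For (c), take $\nu=\lfloor(N-1)/m\rfloor$, and let $A$ contain the remaining files, of which there are at most $m$. The sets cover the library, so Lemma 3 applies to every scheme. Also average over relabellings of the users $k>s$, so that their $\eta$'s coincide.

The averaged $\eta_{k,l}$ is nonincreasing in $l$. Its mean $\bar\eta_k$ over $[1:m]$ is at least $h_k-m/N$. Whether $y_k\ge m$ or $y_k<m$, monotonicity gives
$$\sum_{l=m+1-y_k}^m\eta_{k,l}\ge y_k\bar\eta_k+(y_k-m)(\eta_{k,0}-\bar\eta_k),\qquad0\le\eta_{k,0}-\bar\eta_k\le1.$$

Use (23). For $k\le s$ we have $y_k\ge m$, so the last term is nonnegative. For $k>s$ we have $y_k^*=y_s^*(K+1-k)/(K+1-s)$. These values are equally spaced, with mean $y_s^*/2\ge p_1$. Hence $\sum_{k>s}(y_{k-1}-y_k)(y_k-m)\ge-O(L)$. As $N\to\infty$, we obtain (22) up to an error $O(L)$, which disappears on dividing by $L^2$. ∎

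## IV. Comparison with the State of the Art

For $n=1$, Theorem 2 is the small-memory formula of [11, Theorem 2]. For $K=3$ and $n=2$, it is one region of [11, Theorem 4]. To our knowledge, the regions with $K\ge4$ and $2\le n\le K-1$ are new for unequal capacities, even under uncoded placement.

We next measure the cost of decentralized placement. For equal capacities, its rate is at most $3/2$ times that of [1], as shown in [14].

**Corollary 1.** *For $N\ge K$ and all capacities, the decentralized rate (16) satisfies $R_d\le(4R_{\rm cf}+1)/3\le(4R^*+1)/3$.*

*Proof.* Let $D_k$ and $C_k$ be $R_d$ and $R_{\rm cf}$ for users $k,\dots,K$ alone, with $D_{K+1}=C_{K+1}=0$. Put $V=1+C_{k+1}=1/(1-p_{k+1})$ and $u=q_kV<1$. By (4), $C_k=h_k^2V/(1-q_k^2V)$, so
$$h_kV-C_k=u(1-u)\frac{h_k}{1-q_ku}\le\frac14.$$
If $1+D_{k+1}\le\frac43V$, then $D_k=h_k(1+D_{k+1})\le\frac43C_k+\frac13$. The claim follows by downward induction. ∎

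The formula also applies when there are more users than files, as in [7], provided that $N$ is large compared with $\kappa$.

**Corollary 2.** *If $N<K$ and $M_1>0$, then $R^*\ge R_{\rm cf}-h_1/(q_1^2N)$, and the upper bound in (9) still holds.*

*Proof.* With $w_k=y_{k-1}-y_k$ and $h_{K+1}=0$, summation by parts gives
$$E(y):=h_1-Q(y)=\sum_k\big[h_kw_k^2+(h_k-h_{k+1})y_k^2\big]. \tag{24}$$
By Lemma 1, its minimum is $h_1-p_1=h_1/(\kappa+1)$.

For the first $N$ users alone, use the vector $y_k=y_k^*-ky_N^*/N$. It satisfies $0\le y_k\le y_k^*$ and $y_N=0$. Each $w_k$ grows by $y_N^*/N$, which raises $\sum_{k\le N} h_kw_k^2$ by at most $h_1/N$. So $p_1$ falls by at most $h_1/N$ when the other users are dropped. Apply Theorem 3(a) to these $N$ users, and note that $p/(1-p)$ has derivative at most $q_1^{-2}$ on $[0,h_1]$. ∎

The numerical study in [7] uses the capacities $M_k=\alpha^{K-k}M$. For these, the second term of the optimal rate is explicit.

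**Corollary 3.** *Let the capacities be exponential, with $0<q_1<q_K<1$ fixed, and put $c=\ln(q_K/q_1)$. If $K\to\infty$ and $N/\sqrt K\to\infty$, then*
$$\kappa\sim\sqrt{\frac{h_1K}{c\,q_1}},\qquad R^*=\frac{h_1}{q_1}-(1+o(1))\sqrt{\frac{c\,h_1}{q_1^3K}},\qquad R_d=\frac{h_1}{q_1}-O\Big(\frac1K\Big).$$

*Proof.* Let $\delta=cq_1/K$. For $k<K$ we have $h_k-h_{k+1}=(1+o(1))\delta e^{ck/K}$. Inserting $y_k=\exp(-k\sqrt{\delta/h_1})$ in (24) gives $E(y^*)\le(1+o(1))\sqrt{h_1\delta}$.

For the reverse inequality, consider $y^*$ on $k\le\ell=\lfloor K^{3/4}\rfloor$. There $h_k\sim h_1$ and $h_k-h_{k+1}\sim\delta$. The upper bound forces $y_\ell^*\to0$ and $\sum_{k\le\ell}w_k^2\to0$. By the arithmetic–geometric mean inequality,
$$E(y^*)\ge(1-o(1))\sqrt{h_1\delta}\sum_{k\le\ell}2w_ky_k^*.$$
The last sum equals $1-(y_\ell^*)^2-\sum_{k\le\ell}w_k^2$, which tends to one. This gives $\kappa$. The value of $R^*$ follows from (9) and Corollary 2, whose errors are $O(K^{-3/4})$ and $O(1/N)$. Finally, $h_1^i-\prod_{j\le i}h_j=O(i^2h_1^{i-1}/K)$, and summing over $i$ gives $R_d$. ∎

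With these capacities, $K$ users behave like $\Theta(\sqrt K)$ equal ones. Coordinating the placement saves $\Theta(K^{-1/2})$ over the scheme of [6]. With equal capacities, the saving is only $\Theta(K^{-1})$.

## V. Conclusions

For file-wise placement and $N\ge K$, the Maddah-Ali–Niesen formula extends to distinct capacities through a single continued fraction. It is always a lower bound, it is exact at the corner points of Theorem 1, and it is tight to second order for large $t$ when $M_1/N$ is bounded away from one. The same inequality gives the exact rate on the polytopes of Theorem 2.

We have not determined the exact rate for every capacity vector. The error term in (9) is useful only for large $t$. For small $t$, outside the exact cases, our general guarantee is Corollary 1. Our proof also leaves open whether the lower bound holds for all schemes with a large library, without the conditions of Theorem 3.
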